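# Multi-Facility Attacks with Random Costs: How much does proactive defense help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infrastructure operator (defender) can gain by committing to a randomized security plan that the attacker observes. Wu and Amin determined when she gains against attacks on one facility, and left attacks on several facilities open. We bound how much she gains, uniformly over systems, when attack costs are random. Our measure is the ratio of her loss in the normal form game to her loss in the sequential game. Suppose that the attacker's per-facility costs are independent with non-increasing densities, and that he targets at most $k$ facilities. If the costs are private, the worst-case ratio over arbitrary usage costs equals the price of anarchy of selfish routing with polynomial latencies of degree $k$. It is $4/3$ for $k=1$ and grows as $k/\ln k$. If the costs are public and the usage cost is monotone, the worst-case ratio of average losses lies between $k+1$ and $3k+4$. For attacks of unrestricted size, the worst-case ratios are $4/3$ (private) and $2$ (public) under monotone submodular damage, and both are $3$ under monotone subadditive damage. With private costs, a no-regret defender who does not know the cost distributions attains the degree-$k$ and submodular guarantees in the long run.

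## 1 Introduction

This article studies the value of commitment in defending an infrastructure system against an attacker who can strike several facilities at once. Commitment is demanding: the security plan must be visible, and designing it requires a model of the attacker's response. An operator therefore faces two questions: (i) How large can the benefit be when facilities interact through a network; and (ii) How much is lost by simply reacting to past attacks.

Wu and Amin [17] compare a normal form game with a sequential game in which the defender moves first. For attacks on one facility, they find exactly the attack and defense costs at which she has a first mover advantage. Their analysis describes a defense by the effort placed on each facility. They observe that this description fails for attacks on several facilities, and conjecture that other techniques are needed there.

We compare the two multi-facility games without solving either of them. Let $L^*$ and $\widetilde L$ be the defender's equilibrium losses in the normal form and sequential games. For a fixed attack cost, $L^*/\widetilde L$ is unbounded. With one facility, damage $V$, attack cost $p<V$ and cheap defense, it equals $V/(V-p)$ [17, Proposition 3]. This is large only when the attacker nearly breaks even, so we let attack costs be random. They may be *private* to the attacker. They may also be *public*, in which case the complete information game of [17] is played and we average the losses.

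We now summarize the results. Define
$$\beta_m=m(m+1)^{-1-1/m},\qquad \alpha_m=\frac1{1-\beta_m}.$$
For integer $m$, $\alpha_m$ is the price of anarchy for polynomial latencies of degree $m$ with non-negative coefficients [12]. We have $\alpha_1=4/3$, $\alpha_2\approx1.63$, $\alpha_3\approx1.90$ and $\alpha_m\sim m/\ln m$. The table gives the supremum of $L^*/\widetilde L$ over all systems and all non-increasing cost densities on $(0,\infty)$.

| Attack costs | Damage | Attack size | Private | Public |
|---|---|---|---|---|
| independent | arbitrary (monotone if public) | at most $k$ | $\alpha_k$ | in $[k+1,\,3k+4]$ |
| one common cost | arbitrary | unrestricted | $4/3$ | $2$ |
| independent | monotone submodular | unrestricted | $4/3$ | $2$ |
| independent | monotone subadditive | unrestricted | $3$ | $3$ |

The first row is our main result (Theorems 1 and 2). With private costs, the worst system consists of $k$ parallel links, and no network structure can enlarge the advantage. The other rows (Theorems 3 and 4) give conditions under which the attack size does not matter. Theorem 5 extends the private bounds of the first three rows to a defender who only reacts to observed attacks.

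The link with routing has a simple source. In the normal form game, the defender takes the probability of attack as given, as a traveler takes latency as given. In the sequential game, she accounts for her effect on it, as a central planner does.

Commitment to mixed strategies never hurts the leader [15]. Letchford et al. [8] measure its value by a ratio and show that the ratio is unbounded in several classes of games. Korzhyk et al. [7] give conditions under which Stackelberg strategies in security games are also Nash strategies, and show that this can fail under multiple attacks. Wang and Shroff [16] study equilibrium computation with multiple attacks and non-additive utilities. Bier et al. [3] and Nikoofal and Zhuang [11] compare the two timings when the attacker has private valuations. To our knowledge, no system-independent bound on the advantage was known in the model of [17], even for $k=1$.

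We borrow several ideas. Our constants and lower bound examples follow the theory of selfish routing [12, 14]. The passage from an inequality between two strategies to a bound on equilibria and on no-regret play follows [5, 13]. Alon et al. [1] show that spreading out a one-dimensional private cost turns an unbounded gap into a constant one in contract design. Barth et al. [2] compare reactive defense with the best fixed defense against the same attack sequence, whereas attackers adapt to our benchmark. Our main new ingredients are a scaling inequality for the attacker's expenditure (Lemma 4) and a construction that combines optimal defenses of randomly thinned systems (Theorem 2).

Sec. 2 presents the model and Sec. 3 gives preliminary results. Secs. 4 and 5 treat private and public costs. Sec. 6 gives bounds that are independent of the attack size, and Sec. 7 discusses extensions and reactive defense. The proofs appear in the appendix.

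## 2 The Model

### 2.1 Normal Form and Sequential Games with Random Attack Costs

Let $\mathcal E$ be a set of $n$ facilities. When the set $S$ is compromised, the usage cost is $C_S$, and we call $c(S)=C_S-C_\emptyset$ the *damage*. The defender secures a set $D$ at cost $d(D)=\sum_{e\in D}d_e$, where $d_e>0$. The attacker targets a set $A$ with $|A|\le k$ at cost $a(A)=\sum_{e\in A}a_e$. If $k\ge n$, attacks are unrestricted. The defender's loss and the attacker's utility are, respectively,
$$c(A\setminus D)+d(D)\qquad\text{and}\qquad c(A\setminus D)-a(A).$$
We call $(\mathcal E,c,d,k)$ a *system*. The damage is *monotone* if it is non-decreasing under inclusion. It is *subadditive* if $c(S\cup S')\le c(S)+c(S')$, and *submodular* if $c(S\cup S')+c(S\cap S')\le c(S)+c(S')$, for all $S,S'$.

For a mixed defense $\sigma$, write $c_\sigma(A)=\mathbb E_{D\sim\sigma}\,c(A\setminus D)$ and $d(\sigma)=\mathbb E_{D\sim\sigma}\,d(D)$. The attacker's optimal utility is
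$$u_\sigma(a)=\max_{|A|\le k}\{c_\sigma(A)-a(A)\}\ge0. \tag{1}$$

Each $a_e$ is a non-negative random variable with a continuous distribution function $F_e$. The costs are either *independent* or *common*, the latter meaning that all $a_e$ equal one random variable $p$. The attacker always knows $a$.

**Private costs.** The defender knows only the distribution of $a$. A *response* to $\sigma$ is a measurable, possibly randomized, choice $A_\sigma(a)$ of a maximizer in (1). Almost surely, the maximizer is unique for independent costs, and its size is unique for a common cost. Hence the expected damage, attack expenditure and loss,
$$H(\sigma)=\mathbb E\,c_\sigma(A_\sigma(a)),\qquad X(\sigma)=\mathbb E\,a(A_\sigma(a)),\qquad L(\sigma)=H(\sigma)+d(\sigma),$$
do not depend on the response. A Nash equilibrium (NE) of the normal form game is a strategy $\sigma^*$ with a response $A^*$ such that
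$$L(\sigma^*)\le \mathbb E\,c_\sigma(A^*)+d(\sigma)\qquad\text{for all }\sigma. \tag{2}$$
An NE exists by [10]. Let $L^*$ be the supremum of $L(\sigma^*)$ over all NE. In the sequential game, the attacker observes $\sigma$ but not $D$, and the subgame perfect equilibrium (SPE) loss is $\widetilde L=\min_\sigma L(\sigma)$.

**Public costs.** Both players know $a$. Let $\ell^*(a)$ be the largest NE loss and $\widetilde\ell(a)$ the smallest SPE loss at the cost vector $a$. We set $L^*=\mathbb E\,\ell^*(a)$ and $\widetilde L=\mathbb E\,\widetilde\ell(a)$.

In both cases, an upper bound on $L^*/\widetilde L$ applies to every choice of equilibria.

### 2.2 Model Discussion

Firstly, the payoffs are those of [17, Sec. 7.1], with the constant $C_\emptyset$ removed. Adding a non-negative $C_\emptyset$ to both losses preserves all our upper bounds.

Secondly, the usage cost is arbitrary unless we say otherwise. It may be the Wardrop equilibrium cost of any transportation network, including one that exhibits Braess's paradox.

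Thirdly, some results restrict the cost distributions. A density $f$ has *order* $\eta>0$ if $f(z)/z^{\eta-1}$ is non-increasing on $(0,\infty)$. Order 1 means that the density is non-increasing, as for the exponential distribution or the uniform distribution on $[0,1]$. Gamma and Weibull densities with shape $\eta$ have order $\eta$. Integration gives
$$F(sz)\le s^\eta F(z)\qquad\text{for all } s\ge1,\ z\ge0. \tag{3}$$
These distributions put mass near zero. Proposition 1 shows that a condition of this kind is necessary.

## 3 Comparison Lemmas and a Parallel Network

We give two ways to bound the advantage from above, and one family of examples. Adapting the terminology of [13], we call a system with private costs *$\beta$-smooth* if
$$\mathbb E\,c_\sigma(A_{\sigma'}(a))\le H(\sigma)+\beta H(\sigma') \tag{4}$$
for all $\sigma,\sigma'$ and all responses to $\sigma'$.

**Lemma 1.** *If a system is $\beta$-smooth with $0\le\beta<1$, then $L^*\le\widetilde L/(1-\beta)$.*

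The second tool compares the defender's problem with one in which attacks are cheaper. By (1), every feasible $A$ satisfies
$$c_\sigma(A)\le u_\sigma(\lambda a)+\lambda a(A),\qquad\lambda>0. \tag{5}$$
Define $W_\sigma(\lambda)=\mathbb E\,u_\sigma(\lambda a)$ and $v(a)=\min_\sigma\{u_\sigma(a)+d(\sigma)\}$. Thus $v(a)$ is the value of the zero-sum game associated with the normal form game, as in [17, Lemma 2]. Put
$$\Phi(\lambda)=\begin{cases}\min_\sigma\{W_\sigma(\lambda)+d(\sigma)\}&\text{for private costs,}\\ \mathbb E\,v(\lambda a)&\text{for public costs.}\end{cases}$$

**Lemma 2.** *For private or public costs and every $\lambda\in(0,1)$,*
$$\widetilde L\ge\Phi(1),\qquad L^*\le\frac{\Phi(\lambda)-\lambda\Phi(1)}{1-\lambda}. \tag{6}$$
*For public costs, the same inequalities hold at each $a$, with $\widetilde\ell(a),\ell^*(a),v(\lambda a)$ in place of $\widetilde L,L^*,\Phi(\lambda)$.*

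In words, the advantage can be large only if the zero-sum value is very sensitive to the attack costs.

For a continuous distribution function $F$ on $[0,\infty)$, define
$$\alpha(F)=\sup_{\substack{0\le y\le x\\F(x)>0}}\frac{xF(x)}{yF(y)+(x-y)F(x)},\qquad \gamma(F)=\sup_{F(x)>0}\frac{xF(x)}{\int_0^xF(z)\,dz}.$$
The first quantity is the Pigou bound of $F$ viewed as a latency function [5, 12]. With $\beta(F)=1-1/\alpha(F)$, its definition gives
$$y\,(F(x)-F(y))\le\beta(F)\,xF(x)\qquad\text{for all }x,y\ge0. \tag{7}$$
If $F$ has a non-increasing density, then (3) yields $\alpha(F)\le4/3$ and $\gamma(F)\le2$. Both are equalities for the uniform distribution on $[0,1]$.

The *parallel network* has $k$ links, each with defense cost $p_d$. Its damage is $V$ if all links are compromised, and zero otherwise.

**Lemma 3.** *Let $G$ be the distribution function of $a(\mathcal E)$ in the parallel network. The supremum of $L^*/\widetilde L$ over $V$ and $p_d$ is at least $\alpha(G)$ for private costs, and at least $\gamma(G)$ for public costs.*

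## 4 Private Attack Costs

In routing, smoothness follows by applying (7) to one link at a time. Here the probability of each attack depends on the damage of all competing attacks, so that argument is unavailable. We instead scale all attack costs together. Let
$$X_\sigma(t)=\mathbb E\big[t\,a(A_\sigma(ta))\big]$$
be the attacker's expenditure when his costs are multiplied by $t$.

**Lemma 4.** *Let the costs be independent with densities of order $\eta$, and put $m=\eta k$. For every system and every $\sigma$, the function $t^mX_\sigma(t)$ is non-decreasing in $t>0$. Consequently,*
$$X(\sigma)\le\frac m{m+1}H(\sigma),\qquad W_\sigma\big((m+1)^{-1/m}\big)\le H(\sigma). \tag{8}$$

The reason is that an attack involves at most $k$ costs. Scaling changes the joint density of these costs by a controlled factor. Raising any other cost can only help the attack to remain optimal.

**Theorem 1.** *Let the costs be private and independent with densities of order $\eta$, and put $m=\eta k$.*

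*(a) Every system with attack size at most $k$ is $\beta_m$-smooth, whatever its usage cost. Hence $L^*\le\alpha_m\widetilde L$.*

*(b) Suppose that all costs have the same density $f$, and that $f(z)/z^{\eta-1}$ is bounded. Then the supremum of $L^*/\widetilde L$ over such systems equals $\alpha_m$, and is approached by the parallel network.*

Thus, for non-increasing densities, the number of facilities in an attack plays the role of the degree of a latency polynomial. In any network, proactive defense removes at most 25% of the loss against single-link attacks, and less than 39% against attacks on two links.

## 5 Public Attack Costs

With public costs, the defender's strategy changes with $a$, so Lemma 4 no longer applies. We use random thinning instead. Given $\lambda,q\in(0,1]$, let $T$ contain each facility with probability $q$, independently across facilities and of $a$. Define
$$b^T_e=\lambda a_e\quad(e\in T),\qquad b^T_e=\infty\quad(e\notin T).$$
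A facility with infinite cost cannot be targeted.

**Lemma 5.** *Let the costs be independent, and suppose that $qF_e(z/\lambda)\le F_e(z)$ for all $e$ and $z$. Then $\mathbb E\,v(b^T)\le\mathbb E\,v(a)$, and $\mathbb E\,u_\sigma(b^T)\le\mathbb E\,u_\sigma(a)$ for every $\sigma$.*

**Theorem 2.** *Let the costs be public and independent with densities of order $\eta$, and put $m=\eta k$.*

*(a) Every system with monotone damage and attack size at most $k$ satisfies*
$$L^*\le\Big(1+\frac{(m+1)^{m+1}}{m^m}\Big)\widetilde L\le(3m+4)\,\widetilde L.$$

*(b) If the costs are distributed as in Theorem 1(b), no constant below $m+1$ is valid for all such systems.*

The proof builds a defense against cheaper attacks from two others: an optimal defense at the true costs, and an optimal defense of a randomly thinned system. Every attack survives the thinning with constant probability, and the first defense covers it when it does not.

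For fixed $\eta$, the worst-case advantage is therefore of order $k$ with public costs and of order $k/\ln k$ with private costs. We have not determined the exact constant in Theorem 2.

## 6 Bounds Independent of the Attack Size

The parallel network combines two features: its links are complements for the attacker, and their costs vary independently. Removing either feature eliminates the dependence on $k$.

### 6.1 A Common Attack Cost

The basic model of [17] has one attack cost for all facilities. In this case we obtain the exact answer for every continuous distribution.

**Theorem 3.** *Let the common cost have a continuous distribution function $F$. Over all systems, with arbitrary usage cost and attack size, the supremum of $L^*/\widetilde L$ is $\alpha(F)$ for a private cost and $\gamma(F)$ for a public cost. Both are approached with a single facility. With a private cost, every system is $\beta(F)$-smooth.*

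### 6.2 Damage without Complementarities

**Theorem 4.** *Let the costs be independent and the damage monotone.*

*(a) If the damage is submodular, attacks are unrestricted and costs are private, then the system is $\max_e\beta(F_e)$-smooth. Hence $L^*\le\max_e\alpha(F_e)\,\widetilde L$ whenever this maximum is finite. For non-increasing densities, $L^*\le\frac43\widetilde L$.*

*(b) If the damage is submodular and costs are public with non-increasing densities, then $L^*\le2\widetilde L$ for every $k$.*

*(c) If the damage is subadditive and costs have non-increasing densities, then $L^*\le3\widetilde L$ for every $k$, whether costs are private or public.*

*The constants $4/3$, $2$ and $3$ are best possible, even for uniform costs on $[0,1]$ and unrestricted attacks.*

When $k=1$, monotone damage can be replaced by an additive function without changing the game. Part (b) thus gives the exact constant $2$ for public costs and single-facility attacks.

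## 7 Model Extensions and Dynamic Aspects

### 7.1 The Role of the Assumptions

1. *Imperfect defense and budgets.* The upper bound proofs for private costs in Theorems 1 and 3 use only that $c_\sigma(\emptyset)=0$ and $d(\sigma)\ge0$. They remain valid for any finite set of defender actions and any damage $c(D,A)$ with $c(D,\emptyset)=0$. In particular, Theorem 1 covers all three extensions raised in [17, Sec. 7.1] at once: facility-dependent costs, imperfect defense and multiple targets.

2. *Correlated costs.* Independence cannot simply be dropped. Take two parallel links, with $a_1$ uniform on $[0,1]$ and $a_2=1-a_1$. The total attack cost is always 1, so for $p_d<V$ the ratio is $V/(V-1)$, which is unbounded as $V\downarrow1$.

3. *Other distributions.* For identically distributed private costs, we can say exactly when a uniform bound exists.

**Proposition 1.** *Fix $k$, and let the costs be private and independent with the same continuous distribution function $F$. Then $L^*/\widetilde L$ is bounded over all systems with attack size at most $k$ if and only if there is a $K$ with $F(2z)\le KF(z)$ for all $z>0$. In that case, $L^*\le(2K^k-1)\widetilde L$.*

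### 7.2 Reactive Defense

Suppose that the interaction is repeated for $N$ periods. In period $i$, the defender chooses $\sigma_i$ based on earlier attacks. A new attacker draws private costs independently of the past, observes $\sigma_i$, and plays a response $A_i$, which the defender then sees. She knows $c$ and $d$, but nothing about the distribution of attack costs. Her rule has *regret at most $R$* if, for every attack sequence and every $\sigma$,
$$\sum_{i=1}^N\big[c_{\sigma_i}(A_i)+d(\sigma_i)\big]\le\sum_{i=1}^N\big[c_\sigma(A_i)+d(\sigma)\big]+R. \tag{9}$$
Let $M=\max_Sc(S)-\min_Sc(S)+d(\mathcal E)$.

**Theorem 5.** *In a $\beta$-smooth system with $0\le\beta<1$, every rule with regret at most $R$ satisfies*
$$\frac1N\sum_{i=1}^N\mathbb E\,L(\sigma_i)\le\frac{\widetilde L+R/N}{1-\beta}.$$
*There is a rule with $R\le M\sqrt{nN}$. For monotone submodular damage, there is such a rule that needs only one sorting and $O(n)$ evaluations of $c$ per period. In the setting of Theorem 1(b), no rule with regret $o(N)$ guarantees a long-run factor below $\alpha_m$.*

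For example, take monotone submodular damage, unrestricted attacks, and independent costs with non-increasing densities. Gradient descent on the effort vector, implemented by the nested strategies of [17, Lemma 1], then comes asymptotically within $4/3$ of the best commitment. The defender never has to solve the attacker's problem.

## A Proofs of Section 3

*Proof of Lemma 1.* For any NE $\sigma^*$ and any $\sigma$, (2) and (4) give
$$L(\sigma^*)\le H(\sigma)+\beta H(\sigma^*)+d(\sigma)\le L(\sigma)+\beta L(\sigma^*).$$
Rearrange and minimize over $\sigma$. ∎

*Proof of Lemma 2.* Consider private costs. For every $\sigma$,
$$L(\sigma)=W_\sigma(1)+d(\sigma)+X(\sigma)\ge\Phi(1)+X(\sigma).$$
Thus $\widetilde L\ge\Phi(1)$, and $X(\sigma^*)\le L(\sigma^*)-\Phi(1)$ at an NE. Substituting (5) in (2) and minimizing over $\sigma$ gives
$$L(\sigma^*)\le\Phi(\lambda)+\lambda X(\sigma^*)\le\Phi(\lambda)+\lambda\big(L(\sigma^*)-\Phi(1)\big),$$
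which proves (6). For public costs, apply the same steps at a fixed $a$, taking expectations over the attacker's equilibrium strategy. Then average over $a$. ∎

*Proof of Lemma 3.* The attacker either targets all links or abstains. Fix $V$ with $G(V)>0$.

For private costs, take $p_d>VG(V)$. Against any defense, the attack probability is at most $G(V)$, so securing a link costs more than it saves. Hence no link is secured in NE, and $L^*=VG(V)$. For $0\le y\le V$, committing to secure one link with probability $1-y/V$ gives the loss
$$yG(y)+p_d(1-y/V).$$
As $p_d\downarrow VG(V)$, this tends to $yG(y)+(V-y)G(V)$. Taking the supremum of the ratio over $y$ and $V$ gives $\alpha(G)$.

For public costs, take $p_d<V$ and write $s=a(\mathcal E)$. If $s>V$, both losses are zero. If $s<V$, there is an NE in which the attack probability is $p_d/V$ and one link is secured with probability $1-s/V$. Its loss is $p_d$. Abstaining is a best response to this defense, so $\widetilde\ell(a)\le p_d(1-s/V)$. Therefore
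$$L^*\ge p_dG(V),\qquad \widetilde L\le\frac{p_d}V\int_0^VG(z)\,dz.$$
Take the supremum of the ratio over $V$. ∎

## B Proofs of Section 4

*Proof of Lemma 4.* Fix $\sigma$. For a non-empty feasible $A$ and $z\in(0,\infty)^A$, let $P_A(z,t)$ be the probability that $A$ is a maximizer in (1) when the costs in $A$ are $z$ and the other costs are $(ta_e)_{e\notin A}$. Increasing $t$ leaves the utility of $A$ unchanged and does not increase the utility of any other attack. Hence $P_A(z,t)$ is non-decreasing in $t$.

The density of $ta_e$ is $t^{-1}f_e(z_e/t)$. By independence and almost sure uniqueness of the maximizer,
$$t^mX_\sigma(t)=\sum_{1\le|A|\le k}t^{\,m-\eta|A|}\int z(A)\,P_A(z,t)\prod_{e\in A}t^{\eta-1}f_e(z_e/t)\,dz,$$
where $z(A)=\sum_{e\in A}z_e$. Each factor $t^{\eta-1}f_e(z_e/t)$ is non-decreasing in $t$ because $f_e$ has order $\eta$. Also $m-\eta|A|\ge0$. This proves the first claim.

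For almost every $a$, all costs are positive. The function $t\mapsto u_\sigma(ta)$ is then piecewise linear, vanishes for large $t$, and has slope $-a(A_\sigma(ta))$ away from its breakpoints. By Tonelli's theorem,
$$W_\sigma(\lambda)=\int_\lambda^\infty X_\sigma(t)\,\frac{dt}t.$$

For $t\ge1$ we have $X_\sigma(t)\ge t^{-m}X(\sigma)$, so $W_\sigma(1)\ge X(\sigma)/m$. Since $H(\sigma)=W_\sigma(1)+X(\sigma)$, the first inequality in (8) follows.

For $t\le1$ we have $X_\sigma(t)\le t^{-m}X(\sigma)$. Thus, for $\lambda\le1$,
$$W_\sigma(\lambda)\le W_\sigma(1)+\frac{\lambda^{-m}-1}m\,X(\sigma).$$
When $\lambda^{-m}=m+1$, the right side equals $H(\sigma)$. ∎

*Proof of Theorem 1.* (a) Put $\lambda=(m+1)^{-1/m}$. By (5) and (8),
$$\mathbb E\,c_\sigma(A_{\sigma'}(a))\le W_\sigma(\lambda)+\lambda X(\sigma')\le H(\sigma)+\frac{\lambda m}{m+1}H(\sigma').$$
The last coefficient is $\beta_m$. Apply Lemma 1.

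(b) As $z\downarrow0$, $f(z)/z^{\eta-1}$ increases to a limit $\kappa\in(0,\infty)$. In the parallel network, a change of variables and monotone convergence give
$$\frac{G(x)}{x^m}=\int_{z(\mathcal E)\le1}\prod_e\frac{f(xz_e)}{x^{\eta-1}}\,dz\ \longrightarrow\ \kappa^k\int_{z(\mathcal E)\le1}\prod_ez_e^{\eta-1}\,dz\in(0,\infty) \tag{10}$$
as $x\downarrow0$, where the integrals are over positive vectors. Hence $G(\lambda x)/G(x)\to\lambda^m$. Taking $y=\lambda x$ in the definition of $\alpha(G)$, with $\lambda$ as in (a), we get
$$\alpha(G)\ge\frac1{\lambda^{m+1}+1-\lambda}=\alpha_m.$$
Lemma 3 completes the proof. ∎

## C Proofs of Section 5

*Proof of Lemma 5.* We have $\Pr(b_e^T\le z)=qF_e(z/\lambda)\le F_e(z)$. Both vectors have independent coordinates, so $b^T$ can be coupled with a copy of $a$ that it dominates in every coordinate. The functions $u_\sigma$ and $v$ are non-increasing in every coordinate. ∎

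*Proof of Theorem 2.* (a) Take $\lambda=m/(m+1)$ and $q=\lambda^\eta$. By (3), Lemma 5 applies. Put $\mu=1-\lambda^m(1-\lambda)$.

Fix $a$. Let $\sigma_0$ attain $v(a)$, and for each $T$ let $\sigma_T$ attain $v(b^T)$. Define a defense $\sigma$ as follows. Draw $T$, draw $D_0\sim\sigma_0$ and $D_1\sim\sigma_T$ independently, and secure $D_0\cup D_1$. Then
$$d(\sigma)\le d(\sigma_0)+\mathbb E_T\,d(\sigma_T).$$

Consider any feasible attack $A$. By monotonicity, its expected damage conditional on $T$ is at most
$$\begin{cases}c_{\sigma_T}(A)\le u_{\sigma_T}(b^T)+\lambda a(A)&\text{if }A\subseteq T,\\ c_{\sigma_0}(A)\le u_{\sigma_0}(a)+a(A)&\text{otherwise.}\end{cases}$$
The first case has probability $q^{|A|}\ge\lambda^m$. Since optimal utilities are non-negative,
$$c_\sigma(A)\le u_{\sigma_0}(a)+\mathbb E_T\,u_{\sigma_T}(b^T)+\mu\,a(A).$$
This holds for all feasible $A$, so $v(\mu a)\le v(a)+\mathbb E_T\,v(b^T)$.

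Averaging over $a$ and using Lemma 5 gives $\Phi(\mu)\le2\Phi(1)$. By Lemma 2,
$$L^*\le\frac{2-\mu}{1-\mu}\,\widetilde L=\Big(1+\frac{(m+1)^{m+1}}{m^m}\Big)\widetilde L.$$
The bound $3m+4$ follows from $(1+1/m)^m<3$.

(b) By (10), $xG(x)/\int_0^xG(z)\,dz\to m+1$ as $x\downarrow0$. The parallel network has monotone damage, so Lemma 3 applies. ∎

## D Proofs of Section 6

*Proof of Theorem 3.* The lower bounds are Lemma 3 with one link. For the upper bounds, we write $u_\sigma(p)$ and $v(p)$ for the values at common cost $p$.

*Private cost.* On $p\ge0$, the function $u_\sigma$ is convex and piecewise linear, has integer slopes in $[-k,0]$, and eventually vanishes. Hence
$$u_\sigma(p)=\sum_{j=1}^k(x_j-p)^+\qquad\text{for some }x_1\ge\dots\ge x_k\ge0.$$
Away from the breakpoints, a response has size $\#\{j:x_j>p\}$ and damage $\sum_{j:\,x_j>p}x_j$. Therefore $H(\sigma)=\sum_jx_jF(x_j)$. Moreover, any attack of size $r\ge1$ satisfies
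$$c_\sigma(A)\le u_\sigma(x_r)+rx_r=x_1+\dots+x_r.$$

Let $x'_j$ be the corresponding numbers for $\sigma'$. A response to $\sigma'$ has size at least $j$ with probability $F(x_j')$. Using (7),
$$\mathbb E\,c_\sigma(A_{\sigma'})\le\sum_jx_jF(x'_j)\le\sum_jx_jF(x_j)+\beta(F)\sum_jx'_jF(x'_j).$$
This is (4). If $\alpha(F)<\infty$, apply Lemma 1.

*Public cost.* By the minimax theorem, $v(p)$ is the maximum, over mixed attacks, of a concave polyhedral function minus $p$ times the expected attack size. It is therefore convex, piecewise linear and non-increasing in $p$. It also vanishes for large $p$. Thus $v(p)=\sum_jw_j(x_j-p)^+$ for finitely many $w_j,x_j\ge0$.

Letting $\lambda\uparrow1$ in the pointwise form of (6) gives $\ell^*(p)\le\sum_jw_jx_j\mathbf 1\{p\le x_j\}$. Hence
$$L^*\le\sum_jw_jx_jF(x_j)\le\gamma(F)\sum_jw_j\int_0^{x_j}F(z)\,dz=\gamma(F)\,\mathbb E\,v(p)\le\gamma(F)\widetilde L.\qquad∎$$

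For the next proof, we recall the Lovász extension
$$\hat c(x)=\int_0^\infty c(\{e:x_e>\tau\})\,d\tau,\qquad x\ge0.$$
For monotone submodular $c$ with $c(\emptyset)=0$, it is non-decreasing, positively homogeneous and convex, and it agrees with $c$ on indicator vectors [9].

The *effort vector* of $\sigma$ is $\rho_e=\Pr_\sigma(e\in D)$. Put $x^{A,\rho}_e=(1-\rho_e)\mathbf 1\{e\in A\}$. Jensen's inequality gives
$$c_\sigma(A)\ge\hat c(x^{A,\rho}). \tag{11}$$
Equality holds for every $A$ under the *nested strategy*, which secures $\{e:1-\rho_e\le\tau\}$ with $\tau$ uniform on $[0,1]$.

*Proof of Theorem 4.* (a) Each $c_\sigma$ is monotone and submodular. Fix $\sigma,\sigma'$, and let $A$ and $B$ be the respective responses. Define
$$t_e=\max_{S\ni e}\{c_\sigma(S)-a(S\setminus e)\}-\max_{S\not\ni e}\{c_\sigma(S)-a(S)\}\ge0,$$
and define $t'_e$ in the same way for $\sigma'$. These thresholds do not depend on $a_e$. Almost surely, $e\in A$ exactly when $a_e<t_e$, and $e\in B$ exactly when $a_e<t'_e$.

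If $e\notin A$, the second maximum for $\sigma$ is attained at $A$. Trying $A\cup e$ in the first gives $t_e\ge c_\sigma(A\cup e)-c_\sigma(A)$. Monotonicity and submodularity then give
$$c_\sigma(B)\le c_\sigma(A\cup B)\le c_\sigma(A)+\sum_{e\in B\setminus A}t_e. \tag{12}$$

If $e\in B$, the first maximum for $\sigma'$ is attained at $B$. Trying $B\setminus e$ in the second gives $t'_e\le c_{\sigma'}(B)-c_{\sigma'}(B\setminus e)$. By submodularity,
$$\sum_{e\in B}t'_e\le c_{\sigma'}(B). \tag{13}$$

Put $\beta=\max_e\beta(F_e)$. Conditioning on all costs other than $a_e$ and using (7),
$$\mathbb E\big[t_e\mathbf 1\{e\in B\setminus A\}\big]=\mathbb E\big[t_e(F_e(t'_e)-F_e(t_e))^+\big]\le\beta\,\mathbb E\big[t'_eF_e(t'_e)\big]=\beta\,\mathbb E\big[t'_e\mathbf 1\{e\in B\}\big].$$
Summing over $e$ and using (12) and (13) proves (4). Apply Lemma 1.

(b) Fix $\lambda\in(0,1)$ and thin with $q=\lambda$, so that Lemma 5 applies by (3). Fix $a$, let $\sigma_T$ attain $v(b^T)$, and let $\rho^T$ be its effort vector. Let $\sigma$ be the nested strategy with effort
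$$\rho_e=\min\{1,\ \lambda^{-1}\mathbb E_T\,\rho^T_e\}.$$
Then $d(\sigma)\le\lambda^{-1}\mathbb E_T\,d(\sigma_T)$. Since $\Pr(e\in T)=\lambda$, we also have $x^{A,\rho}\le\lambda^{-1}\mathbb E_T\,x^{A\cap T,\rho^T}$ for every $A$. The properties of $\hat c$ and (11) now give, for feasible $A$,
$$c_\sigma(A)\le\lambda^{-1}\mathbb E_T\,c_{\sigma_T}(A\cap T)\le\lambda^{-1}\mathbb E_T\big[u_{\sigma_T}(b^T)+\lambda a(A\cap T)\big]=\lambda^{-1}\mathbb E_T\,u_{\sigma_T}(b^T)+\lambda a(A).$$
Thus $v(\lambda a)\le\lambda^{-1}\mathbb E_T\,v(b^T)$, and Lemma 5 gives $\Phi(\lambda)\le\Phi(1)/\lambda$. By Lemma 2, $L^*\le(1+1/\lambda)\widetilde L$. Let $\lambda\uparrow1$.

(c) Thin with $\lambda=q=1/2$. Then $T$ and its complement $T^c$ have the same distribution. Splitting an attack along this partition and using subadditivity gives
$$u_\sigma(a/2)\le u_\sigma(b^T)+u_\sigma(b^{T^c}).$$
By monotonicity and subadditivity, we also have
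$$c\big(A\setminus(D_1\cup D_2)\big)\le c\big((A\cap T)\setminus D_1\big)+c\big((A\cap T^c)\setminus D_2\big).$$
Taking the union of optimal defenses for $b^T$ and $b^{T^c}$ therefore gives $v(a/2)\le v(b^T)+v(b^{T^c})$. For either information structure, Lemma 5 yields $\Phi(1/2)\le2\Phi(1)$. Lemma 2 then gives $L^*\le3\widetilde L$.

*Tightness.* Lemma 3 with one link settles (a) and (b). For (c), fix $\varepsilon\in(0,1/2]$. Take $k=n$, $d_e=2$, uniform costs on $[0,1]$, and
$$c(S)=\frac{(1+\varepsilon)n}4\Big(1+\frac{2|S|^2}{n^2}\Big)\qquad\text{for }S\ne\emptyset.$$
This function is monotone. It is subadditive because $1+2(y+z)^2\le2+2y^2+2z^2$ whenever $y,z\ge0$ and $y+z\le1$.

Let $n\to\infty$. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ the cheapest $yn$ facilities cost $ny^2/2+o(n)$, uniformly in $y$. Against no defense, the best non-empty attack of size $yn$ then has utility
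$$n\Big(\frac{1+\varepsilon}4+\frac{\varepsilon y^2}2\Big)+o(n).$$
Hence the response $B$ has size $n-o(n)$ with probability $1-o(1)$.

We check that no defense is a best response to $B$. Securing $D$ saves
$$c(B)-c(B\setminus D)\le(1+\varepsilon)\Big(|D|+\frac n4\mathbf 1\{\emptyset\ne B\subseteq D\}\Big).$$
A non-empty $B$ contains the cheapest facility, whose identity is uniformly distributed. With private costs, the indicator therefore has mean at most $|D|/n$. With public costs, it is at most $4|D|/(3n)$ whenever $|B|\ge3n/4$. In both cases the saving is at most $2|D|=d(D)$. Thus $L^*\ge3n/4-o(n)$.

Now let the defender commit to securing all facilities with probability $2\varepsilon/(1+\varepsilon)$, and none otherwise. This costs at most $4\varepsilon n$. The attacker's utility becomes
$$n\Big(\frac{1-\varepsilon}4-\frac{\varepsilon y^2}2\Big)+o(n),$$
so his response has size $o(n)$ with probability $1-o(1)$. Damage is always $O(n)$, and hence $\widetilde L\le n/4+4\varepsilon n+o(n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the ratio 3. ∎

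## E Proofs of Section 7

*Proof of Proposition 1.* Suppose that $F(2z)\le KF(z)$ for all $z>0$. Then $K\ge1$, and Lemma 5 applies with $\lambda=1/2$ and $q=1/K$. An optimal attack at costs $a/2$ is contained in $T$ with conditional probability at least $K^{-k}$. Therefore
$$W_\sigma(1)\ge\mathbb E\,u_\sigma(b^T)\ge K^{-k}W_\sigma(1/2).$$
It follows that $\Phi(1/2)\le K^k\Phi(1)$, and Lemma 2 gives the stated bound.

Conversely, suppose that the ratio is bounded. By Lemma 3 with one link, $\alpha=\alpha(F)$ is finite. Taking $y=(1-1/(2\alpha))x$ in its definition gives $F(y)\ge F(x)/(2\alpha)$. Iterating a fixed number of times, until the argument is at most $x/2$, proves the condition. ∎

*Proof of Theorem 5.* Conditional on the past, $A_i$ is a response to $\sigma_i$ with fresh costs. Taking expectations in (9) and using (4) gives, for every $\sigma$,
$$\sum_i\mathbb E\,L(\sigma_i)\le NL(\sigma)+\beta\sum_i\mathbb E\,H(\sigma_i)+R.$$
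Since $H\le L$, the first claim follows.

With $J$ actions and losses in an interval of length $M$, exponential weights has regret at most $M\sqrt{(N/2)\ln J}$ [4, Theorem 2.2]. Taking $J=2^n$ gives the required rule.

For monotone submodular damage, we follow [6] and play nested strategies. The loss in period $i$ is the convex function
$$\rho\mapsto\hat c(x^{A_i,\rho})+\sum_ed_e\rho_e,\qquad\rho\in[0,1]^n.$$
A subgradient of the first term is found by sorting the coordinates in $A_i$ and evaluating successive marginal damages [9]. These marginals are non-negative and sum to $c(A_i)$, so the resulting subgradient of the loss has norm at most $M$. Projected subgradient descent on a convex set of diameter $\sqrt n$, with step $\sqrt n/(M\sqrt N)$, has regret at most $M\sqrt{nN}$ [18]. By (11), regret against nested strategies bounds regret against all strategies.

Finally, consider the parallel network with $p_d>VG(V)$. The expected regret relative to no defense is at least
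$$\big(p_d-VG(V)\big)\sum_i\mathbb E\big[1-\sigma_i(\emptyset)\big].$$
Regret $o(N)$ therefore forces the average probability of securing any link to zero. As $L$ is continuous, the average loss tends to $VG(V)=L^*$. By the proofs of Lemma 3 and Theorem 1(b), $L^*/\widetilde L$ can be arbitrarily close to $\alpha_m$ in these networks. ∎
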